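# A Short Polynomial Proof That Kernel Models Are Conjunction-wise Additive

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that has met every part of an input may still be unable to respond correctly to the whole. Lippl & Stachenfeld (2024) made this precise for kernel models whose similarities depend only on which components two inputs share. Such a model can only add up values attached to the conjunctions of components that occurred in training. Their proof sorts the training set into overlapping subsets and compensates for the overlaps with recursively defined coefficients. We give a proof that needs neither construction. Similarity to a single training input is a function of finitely many bits, hence a polynomial in them, and each monomial detects a conjunction of that input. The argument is self-contained, uses one identity, and gives the theorem at full strength.

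## 1 Introduction

Someone who has seen a red cube and a blue ball can usually recognize a red ball. To understand when a model can do likewise, we need to know which responses to new combinations are available to it at all. Lippl & Stachenfeld (2024) addressed this for compositionally structured kernel models, which include wide networks trained in the lazy regime on concatenated one-hot inputs. Their main theorem (their Proposition 4.2) says that all such models are *conjunction-wise additive*. It underlies their classification of compositional tasks and their explanation of why kernel models fail on transitive equivalence.

The aim of this note is a simpler proof of that theorem. Its contributions are the following:

- We prove the theorem for any number of components and any training set, without recursion and without decomposing the training set. The complete proof is the three steps of Appendix A.
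- We observe that the one property of the kernel used in the proof is also necessary for the conclusion.

## 2 Related work

**Conjunction-wise additivity.** The setting, Definition 3.1, and Propositions 4.1 and 4.2 are due to Lippl & Stachenfeld (2024). The conference version of their work (Lippl & Stachenfeld, 2025, Theorem 4.2) states the result for kernels that depend only on the *number* of shared components. We prove the more general 2024 statement, which implies it. For two components, Cheng & Lippl (2026) describe the same structure through an equivalent representation with item, conjunction, and bias units.

**Kernels and conjunctions.** Khardon et al. (2001) study kernels whose features are Boolean conjunctions. Kudo & Matsumoto (2003) expand polynomial-kernel classifiers into linear classifiers over feature combinations drawn from the support vectors, which is the closest precedent for the viewpoint taken here. Kernels that are functions of component-wise equality indicators also appear in Bayesian optimization (Doumont et al., 2025).

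**Functions of bits.** The interpolation formula that writes a function on $\{0,1\}^C$ as a polynomial is classical (Hammer & Rudeanu, 1968; Owen, 1972). Our Eq. 4 is an instance of it, which we verify where it is used. We claim only its application to this theorem.

**Comparison with the original proof.** Lippl & Stachenfeld (2024, Appendix A) collect, for each input and each set $S$ of components, the training inputs that agree with it on $S$. These collections overlap. They therefore define correction coefficients $\delta_S$ by recursion over the subsets of components, rewrite the model as a double sum, and check that the corrections give each training input its proper weight.

We instead use the fact that the conclusion is preserved by linear combinations. Only one training input then needs to be considered, so there is no overcounting to correct. Moreover, *every* linear combination of that input's conjunctions has the required form, so there are no coefficients to solve for. The original proof does yield a formula for the summands, which the theorem does not ask for. Collecting terms in Eq. 4 would recover it, since the coefficients of the interpolating polynomial are the Möbius transform of its values (Grabisch et al., 2000). Our proof does not use this fact.

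## 3 Methods

### 3.1 Task Space

An input is a tuple $I=(I_1,\dots,I_C)\in\mathcal I=\mathcal I_1\times\dots\times\mathcal I_C$. The sets $\mathcal I_c$ are arbitrary. For $S\subseteq[C]:=\{1,\dots,C\}$, we call $I_S:=(I_c)_{c\in S}$ a *conjunction* of $I$. The training inputs form a finite, nonempty set $\mathcal D\subseteq\mathcal I$.

### 3.2 Models

As in Lippl & Stachenfeld (2024, Eq. 1), a *kernel model* trained on $\mathcal D$ is a function

$$f(I)=\sum_{J\in\mathcal D}a_J\,K(I,J), \tag{1}$$

where $K:\mathcal I\times\mathcal I\to\mathbb R$ is the kernel. We allow arbitrary real coefficients $a_J$, so the targets and the loss play no role.

### 3.3 Compositional Structure

The *overlap* of two inputs is $O(I,J):=\{c\in[C]: I_c=J_c\}$.

**Definition 3.1.** A kernel $K$ is *compositionally structured* if the set $O(I,J)$ determines the value $K(I,J)$.

## 4 Kernel Models Are Polynomials in the Conjunctions They Have Seen

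### 4.1 Two Components

The mechanism is already visible for pairs.

**Proposition 4.1** (Lippl & Stachenfeld, 2024)**.** *Let $C=2$, and let $f$ be a kernel model trained on $\mathcal D$ with a compositionally structured kernel. Then there are functions $f_1,f_2,f_{12}$ with*

$$f(I)=\begin{cases}f_1(I_1)+f_2(I_2)+f_{12}(I_1,I_2)&\text{for } I\in\mathcal D,\\ f_1(I_1)+f_2(I_2)&\text{for } I\notin\mathcal D.\end{cases}$$

*Proof.* See Appendix B. □

To see why, compare $I$ with one training pair $J$, and let the bits $x_1,x_2$ record whether each component matches. Like any function of two bits, $K(I,J)$ is a linear combination of $1$, $x_1$, $x_2$, and $x_1x_2$. Only the last term involves both components, and it vanishes unless $I=J$.

### 4.2 Any Number of Components

The conjunctions of $I$ that occurred in training are indexed by

$$\mathcal O(I):=\{S\subseteq[C] : I_S=J_S\text{ for some }J\in\mathcal D\}. \tag{2}$$

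**Proposition 4.2** (Lippl & Stachenfeld, 2024)**.** *Let $f$ be a kernel model trained on $\mathcal D$ with a compositionally structured kernel. Then there are functions $f_S:\prod_{c\in S}\mathcal I_c\to\mathbb R$, one for each $S\subseteq[C]$, such that*

$$f(I)=\sum_{S\in\mathcal O(I)}f_S(I_S)\qquad\text{for all }I\in\mathcal I. \tag{3}$$

*Proof.* See Appendix A. □

A function of the form in Eq. 3 is called *conjunction-wise additive*, or *additive* for short. The reasoning for pairs carries over: there are now $C$ match bits, and any product of them tests for a conjunction of the training input $J$.

### 4.3 The Proof Uses Only What Is Necessary

The proof never compares two training inputs, so each may have its own rule for turning overlaps into similarities. The hypothesis cannot be weakened beyond this.

**Proposition 4.3.** *For any function $K:\mathcal I\times\mathcal I\to\mathbb R$, the following are equivalent:*

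*(i) For every training set and all coefficients, the model in Eq. 1 is additive.*

*(ii) For every fixed $J$, the value $K(I,J)$ depends on $I$ only through $O(I,J)$.*

*Proof.* See Appendix B. □

For example, the kernel $K(I,J)=\sum_{c\in O(I,J)}w_c(J_c)$ gives each item its own salience $w_c(J_c)\ge 0$. It satisfies (ii), although it is generally not compositionally structured.

## 5 Conclusion

Conjunction-wise additivity follows from reading the kernel as a polynomial in the match bits of one training input. Each monomial is a conjunction that the model has seen, and the readout takes linear combinations of these monomials. Symmetry of the kernel, positive definiteness, and relations among the training inputs are not needed.

## A Proof of Proposition 4.2

*Proof.* **One training input suffices.** Linear combinations of additive functions are additive, since Eq. 3 is linear in the $f_S$. By Eq. 1, it is enough to fix $J\in\mathcal D$ and show that $I\mapsto K(I,J)$ is additive. Let $x_c=1$ if $I_c=J_c$, and $x_c=0$ otherwise.

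**Monomials are additive.** The monomial $\prod_{c\in S}x_c$ depends only on $I_S$. It vanishes when $S\notin\mathcal O(I)$, because then $I_S\ne J_S$. So it satisfies Eq. 3, with itself as $f_S$ and all other summands zero.

**The kernel is a combination of monomials.** Let $\kappa_T$ be the value of $K(I,J)$ when $O(I,J)=T$, or zero if no such $I$ exists. Then

$$K(I,J)=\sum_{T\subseteq[C]}\kappa_T\prod_{c\in T}x_c\prod_{c\notin T}(1-x_c), \tag{4}$$

since the factor multiplying $\kappa_T$ is one for $T=O(I,J)$ and zero for every other $T$. Multiplying out the brackets gives a linear combination of the monomials above, which is additive. □

## B Proofs of Propositions 4.1 and 4.3

*Proof of Proposition 4.1.* Eq. 3 never evaluates $f_S$ at a conjunction absent from training. We may therefore set those values to zero and sum over all four subsets of $\{1,2\}$. Then $f_{12}$ vanishes outside $\mathcal D$, and the constant $f_\emptyset$ can be absorbed into $f_1$. □

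*Proof of Proposition 4.3.* Appendix A defines $\kappa_T$ after fixing $J$, so it shows that (ii) implies (i). Conversely, apply (i) with $\mathcal D=\{J\}$ and $a_J=1$. Eq. 3 becomes $K(I,J)=\sum_{S\subseteq O(I,J)}f_S(J_S)$, which depends on $I$ only through $O(I,J)$. □
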